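# NONEXISTENCE OF LEAST-SQUARES PHASES AND THE SHARP COST OF REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization over phases $\phi$ of $J[\phi]=\frac12\|\,|\widehat{fe^{i\phi}}|^2-g\|_2^2$ on $\mathbb R^n$. Dobson proved that a minimizer exists once a Sobolev penalty is added. We show that the penalty cannot be removed. For a class of symmetric apertures containing the clear slit, disc and square, there are arbitrarily small, energy-preserving multiplicative perturbations $g$ of $|\hat f|^2$ for which no measurable phase minimizes $J$. For these targets and each $s>0$, the minimum of $J+\frac\beta2\|\phi\|_{H^s}^2$ exceeds $\inf J$ by exactly the order $\beta^{n/(n+2s)}$. For every bounded integrable $f$, on the other hand, a minimizer exists if the target has at least twice the incident energy. The factor two is best possible.

**Short title** *Nonexistence of least-squares phases*

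## 1. Introduction

A thin lens of thickness $\phi$, illuminated with amplitude $f$, produces in the Fraunhofer approximation the far-field intensity $G[\phi]=|\widehat{fe^{i\phi}}|^2$. To design a lens for a target intensity $g$, or to recover a phase from a measured intensity, Dobson [2] considered the functionals

$$J[\phi]=\tfrac12\|G[\phi]-g\|_2^2,\qquad J_\beta[\phi]=J[\phi]+\tfrac\beta2\|\phi\|_{H^s}^2. \tag{1}$$

Conservation of energy suggests the normalization $\|g\|_1=\|f\|_2^2$, and we call such targets *consistent*.

Lemma 3.4 of [2] gives a minimizer of $J_\beta$ for $\beta>0$. Theorem 4.1 there gives local convergence of Newton's method to a nondegenerate minimizer, with order $2-n/(2s)$ when $s>n/2$. Since this order does not involve $\beta$, it is natural to take $\beta$ very small. The accuracy of the regularized solution is left open in [2]. We ask whether there is an optimal phase to approach as $\beta\to0$, and how fast the optimal value is approached.

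The closest earlier existence result known to us is due to Gemmer, Venkataramani, Durfee and Moloney [4, Theorem 2.2]. They treat the *amplitude* misfit $\|\,|\widehat{fe^{i\phi}}|-\sqrt g\|_2$, which underlies the Gerchberg–Saxton algorithm, for smooth compactly supported data on the line. They relax the constraint $|u|=f$ on the field $u$ to $|u|\le f$, and show that the relaxed optimum has $|u|=f$. We use the same relaxation, with the opposite outcome for the intensity misfit.

It is known that modulus constraints are not weakly closed [8]. This obstructs the direct method but does not decide existence, as [4] illustrates. Convergence of regularization methods for phase reconstruction is studied in [1]. We know of no earlier example of nonexistence for $J$ with a consistent target.

In Section 2 we identify the relaxed problem. In Section 3 we show that $J$ has a minimizer if $\|g\|_1\ge2\|f\|_2^2$, and that for consistent targets a minimizing sequence scatters at most half of the light to infinite frequency. Apertures made of finitely many balls show that both constants are sharp.

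Section 4 contains the main example. For even amplitudes satisfying conditions (F1) and (F2) there, which include both amplitudes used in the computations of [2], existence fails for consistent targets $(1+\eta)G[0]$ with $\|\eta\|_\infty$ as small as we please. In Section 5 we prove matching upper and lower bounds for the regularized problem with these targets. The bounds form an energy scaling law of the kind familiar from the study of microstructure [7]. The estimates behind the main example are proved in the Appendix. Our targets are specially constructed, and we make no claim about generic data.

## 2. The relaxed problem

We write $\hat u(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}dx$, and $\check u$ for the inverse transform. Also $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $\|\phi\|_{H^s}=\|\langle\xi\rangle^s\hat\phi\|_2$, and $B_L$ is the open ball of radius $L$ about the origin. Positive constants $c,C$ may change from line to line.

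Throughout, $0\le f\in L^1\cap L^\infty$ and $0\le g\in L^1\cap L^2$. Let $J_*$ be the infimum of $J$ over all real measurable phases. Put

$$\mathcal U=\{u\in L^2:|u|\le f\},\qquad I[u]=|\hat u|^2,\qquad \bar J[u]=\tfrac12\|I[u]-g\|_2^2 .$$

A minimizer of $\bar J$ on $\mathcal U$ will be called a *relaxed minimizer*.

**LEMMA 2.1.** *Relaxed minimizers exist, and $\min_{\mathcal U}\bar J=J_*$. If $J[\phi_j]\to J_*$, every weak limit point of $fe^{i\phi_j}$ in $L^2$ is a relaxed minimizer. The functional $J$ has a minimizer if and only if some relaxed minimizer has $\|u\|_2=\|f\|_2$.*

*Proof.* The set $\mathcal U$ is weakly compact. Since $f\in L^1$, weak convergence in $\mathcal U$ implies bounded pointwise convergence of the Fourier transforms. By Fatou's lemma, $\bar J$ is weakly lower semicontinuous. All the assertions follow once we show that $J_*\le\bar J[u]$ for $u\in\mathcal U$.

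As in double-phase holography [5], choose $v$ with $|u\pm v|=f$, namely $v=ie^{i\arg u}(f^2-|u|^2)^{1/2}$. Let $v_Q$ be the restrictions of $v$ to the cubes of a grid of side $h$, and let $\epsilon_Q$ be independent random signs. Then $|u+\sum\epsilon_Qv_Q|=f$, and

$$\mathbb E\Big\|\sum\epsilon_Q\hat v_Q\Big\|_4^4\le3\int\Big(\sum|\hat v_Q|^2\Big)^2\le3\|v\|_2^2\sum\|v_Q\|_1^2\le 3h^n\|v\|_2^4 .$$

Since $\bar J[u]$ is a continuous function of $\hat u\in L^4$, it remains to let $h\to0$. □

If $fe^{i\phi_j}\rightharpoonup u$, then

$$\lim_{L\to\infty}\lim_{j\to\infty}\int_{B_L}G[\phi_j]=\|u\|_2^2 .$$

Thus $\|f\|_2^2-\|u\|_2^2$ is the energy that the sequence scatters to infinite frequency.

## 3. An energy threshold for existence

We first bound this loss.

**THEOREM 3.1.** *Every relaxed minimizer satisfies*

$$\|u\|_2^2\ge\min\{\|f\|_2^2,\ \tfrac12\|g\|_1\}. \tag{2}$$

*In particular, $J$ has a minimizer if $\|g\|_1\ge2\|f\|_2^2$.*

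*Proof.* Suppose $\|u\|_2<\|f\|_2$. For some $c>0$ the set $\{f-|u|\ge c\}$ has positive measure. Choose subsets $X_j$ of it with positive measure and diameter tending to zero, and let $v_j=1_{X_j}/|X_j|$.

For small $z\in\mathbb C$ we have $u+zv_j\in\mathcal U$. Therefore

$$0\le\partial_z\partial_{\bar z}\bar J[u+zv_j]\big|_{z=0}=\int(2I[u]-g)\,|\hat v_j|^2 .$$

Now $|\hat v_j|\le1$ and $|\hat v_j|\to1$ pointwise. Dominated convergence gives $2\|u\|_2^2\ge\|g\|_1$. □

Equality can occur in (2) at every energy ratio below two.

**THEOREM 3.2.** *Let $n\ge1$, $0<\kappa<2$ and $g=2I[1_{B_1}]$. There is a finite disjoint union of balls $\Omega$ such that, for $f=1_\Omega$, we have $\|g\|_1=\kappa\|f\|_2^2$ and every relaxed minimizer has $\|u\|_2^2=\frac12\|g\|_1$. Hence $J$ has no minimizer.*

*Proof.* Let $\Omega$ consist of $B_1$ and $N$ balls of radius $\rho$, centered at $10(N+j)(1,0,\dots,0)$ for $1\le j\le N$. Impose $1+N\rho^n=2/\kappa$, which gives the required energy ratio. By taking $N$ large we make $\rho<1/2$ as small as we wish.

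Let $u\in\mathcal U$ have restriction $u_0$ to $B_1$ and restrictions $u_j$ to the small balls. Set

$$h=I[1_{B_1}],\qquad Y=I[u_0]-h,\qquad Z=\sum_{j\ge1}I[u_j],\qquad D=-\langle h,Y\rangle .$$

Expand the autocorrelation $I[u]^\vee$ into correlations of the pieces. Each of the $2N$ cross terms involving $u_0$ is supported away from all the other terms and from $\operatorname{supp}\check g$. The cross terms between two small balls vanish on $B_2$. Discarding the latter and using Plancherel's theorem, we get

$$\begin{aligned}2\bar J[u]&\ge\|I[u_0]+Z-2h\|_2^2+2\langle I[u_0],Z\rangle\\&=\|h\|_2^2+2D+\|Y\|_2^2+\|Z\|_2^2+4\langle Y,Z\rangle .\end{aligned}\tag{3}$$

To estimate the last term, let $H=\check h$ and $\alpha=I[u_0]^\vee$. For $x,y\in B_1$ let $d(x,y)=1-\operatorname{Re}u_0(x)\overline{u_0(y)}\ge0$. Then $|\alpha|\le H$ and

$$D=\iint_{B_1\times B_1}H(x-y)\,d(x,y)\,dx\,dy .$$

We have $d(x,y)\le2d(x,z)+2d(z,y)$. To see this, lift the three values of $u_0$ to unit vectors using mutually orthogonal extra coordinates, so that $d$ becomes half the squared distance. Average this inequality over $z\in B_{1/2}$ and use $H\ge c$ on $B_{3/2}$. For every $x$ we obtain

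$$H(x)-\operatorname{Re}\alpha(x)=\int_{B_1\cap(B_1-x)}d(y+x,y)\,dy\le CD .$$

Consequently $|\check Y|^2=|H-\alpha|^2\le2H(H-\operatorname{Re}\alpha)\le CD$, where $C$ depends only on $n$. Since $\check Z$ vanishes outside $B_{2\rho}$,

$$4|\langle Y,Z\rangle|\le C(\rho^nD)^{1/2}\|Z\|_2\le D+\tfrac12\|Z\|_2^2$$

for small $\rho$. As $2\bar J[1_{B_1}]=\|h\|_2^2$, inequality (3) forces $Y=Z=0$ at every relaxed minimizer. Then $\|u\|_2^2=\int h=\frac12\|g\|_1$. □

For $\kappa=1$ the target is consistent, and every minimizing sequence loses exactly half of the light.

## 4. Nonexistence near exact data

The last example relies on a special aperture. We now fix an ordinary aperture and perturb its exact diffraction pattern. We make two assumptions.

**(F1)** $\Omega$ is a bounded open set with $0\in\Omega=-\Omega$. The amplitude $f$ is even, vanishes outside $\Omega$, lies between two positive constants on $\Omega$, and is $C^\infty$ near $0$.

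**(F2)** $\hat f$ is *slowly decreasing*: there is $A_0>0$ such that for each $\xi\in\mathbb R^n$ some $\xi'\in\mathbb R^n$ satisfies

$$|\xi'-\xi|\le A_0\log(2+|\xi|),\qquad|\hat f(\xi')|\ge(A_0+|\xi|)^{-A_0}.$$

We use (F2) only through Ehrenpreis's theorem [3]: convolution with a compactly supported distribution whose transform is slowly decreasing maps $\mathcal D'(\mathbb R^n)$ onto itself. Thus there are distributions $E_1,E_2$ with

$$E_1*f=\delta_0,\qquad E_2*f*f=\delta_0 . \tag{4}$$

We may take them real and even.

Both assumptions hold if $f$ is the restriction to $B_1$ of a smooth positive radial function. Indeed, the classical expansion

$$\hat f(\xi)=c\,|\xi|^{-(n+1)/2}\cos\big(2\pi|\xi|-\tfrac{(n+1)\pi}4\big)+O(|\xi|^{-(n+3)/2})$$

then gives (F2). This covers the disc, and the amplitudes $1$ and $e^{-4x^2}$ on $[-1,1]$ used in [2, Section 5]. Products of one-dimensional examples cover rectangles.

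Let $R=\sup_\Omega|x|$. The following proposition is proved in the Appendix. It provides a slightly attenuated field $u_t$, and an outward normal $r_t$ to the set $I[\mathcal U]$ at $I[u_t]$. The essential point is that $r_t$ has positive integral. Moving the target along $r_t$ will restore the missing energy without changing the best fit.

**PROPOSITION 4.1.** *Assume (F1) and (F2), and let $m>n/2$ be an integer. There are constants $t_0,C_0>0$ and a nonzero real $b\in C_c^\infty(\Omega)$, supported where $f$ is smooth and satisfying $t_0b^2<1$, with the following property. For $0<t\le t_0$ and $u_t=(1-tb^2)f$, there is a real even function $r_t$ such that:*

*(a) $|r_t|\le C_0\langle\xi\rangle^{-2m}$, $\int r_t=\frac12$, and $\operatorname{supp}\check r_t\subset B_{3R}$;*

*(b) $\check r_t*u_t=0$ on $\operatorname{supp}b$;*

*(c) $\int r_t\,(I[u]-I[u_t])\le C_0\|I[u]-I[u_t]\|_2^2$ for all $u\in\mathcal U$;*

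*(d) if $u\in\mathcal U$ and $I[u]=I[u_t]$, then $u$ is a unimodular constant times $u_t(x)$ or $u_t(-x)$.*

We can now prove the main result.

**THEOREM 4.2.** *Assume (F1) and (F2), and let $0<\delta<1$. There is a real, even, real-analytic function $\eta$ with $\|\eta\|_\infty\le\delta$ such that*

$$g=(1+\eta)\,G[0]$$

*is consistent and no measurable phase minimizes $J$. More precisely, for one of the fields $u_t$ of Proposition 4.1, we have $\bar J[u_t]=J_*$ and*

$$\bar J[u]-J_*\ge\tfrac14\|I[u]-I[u_t]\|_2^2\qquad(u\in\mathcal U). \tag{5}$$

*Proof.* Let $\chi\in C_c^\infty$ be real, even and equal to $1$ on $B_{8R}$. The function $\Psi=\widehat{\chi E_2}$ is real, even and real-analytic, and grows at most polynomially. Choose $m>n/2$ so that $\langle\xi\rangle^{-2m}\Psi$ is bounded, and apply Proposition 4.1. Set

$$\varepsilon=2(\|f\|_2^2-\|u_t\|_2^2),\qquad g_1=I[u_t]+\varepsilon r_t,\qquad q=g_1-G[0].$$

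Then $0<\varepsilon\le Ct$ and $\int g_1=\|f\|_2^2$. The function $q$ is real and even, and $\operatorname{supp}\check q\subset B_{3R}$. Since $b^2f\in C_c^\infty$, we also have $|q|\le Ct\langle\xi\rangle^{-2m}$.

The function $g_1$ may be negative near the zeros of $\hat f$, so we replace it with an equivalent target. Put $\eta=\Psi q$ and $g=(1+\eta)\hat f^{\,2}$. Then $\eta$ is real-analytic, and $\|\eta\|_\infty\le Ct\le\delta$ for small $t$. By (4), $(\chi E_2)*f*f=\delta_0$ on $B_{6R}$. Hence

$$\check g=f*f+(\chi E_2)*f*f*\check q=f*f+\check q=\check g_1\quad\text{on }B_{3R}.$$

Evaluating at $0$ shows that $g$ is consistent.

For $u\in\mathcal U$, the function $I[u]^\vee$ vanishes outside $B_{2R}$, so $\int(g-g_1)I[u]=0$. Expanding the square now gives

$$\bar J[u]-\bar J[u_t]=\tfrac12\|I[u]-I[u_t]\|_2^2-\varepsilon\int r_t\,(I[u]-I[u_t]). \tag{6}$$

Fix $t$ so small that also $\varepsilon C_0\le1/4$. By (c) and Lemma 2.1, $\bar J[u_t]=J_*$ and (5) holds. Every relaxed minimizer therefore has $I[u]=I[u_t]$, and so $\|u\|_2=\|u_t\|_2<\|f\|_2$. By Lemma 2.1, $J$ has no minimizer. □

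## 5. The cost of regularization

In this section $f$ satisfies (F1) and (F2), and $g$ is the target constructed in Theorem 4.2. Constants may depend on $f$, $g$ and $s$. The notation $X\asymp Y$ means $cY\le X\le CY$.

**THEOREM 5.1.** *For these $f$ and $g$, and every $s>0$,*

$$\inf\{J[\phi]:\|\phi\|_{H^s}\le M\}-J_*\asymp M^{-n/s}\qquad(M\ge1).$$

*The upper bound is achieved by phases in $C_c^\infty(\Omega)$.*

*Proof.* For the upper bound we encode the attenuation in a sinusoidal carrier, following Kirk and Jones [6], and make the carrier a chirp. Write

$$e^{ia\sin\vartheta}=\sum_{j\in\mathbb Z}c_j(a)e^{ij\vartheta}.$$

The function $c_0(a)=1-a^2/4+\cdots$ is even and analytic. Hence $1-c_0=\Lambda^2$ near $0$, with $\Lambda$ analytic, $\Lambda(0)=0$ and $\Lambda'(0)=1/2$. We take $t$ in Section 4 small enough that $a(x)=\Lambda^{-1}(\sqrt t\,b(x))$ is defined. Then $a\in C_c^\infty$ and $fc_0(a)=u_t$.

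For $L\ge1$ let $\phi_L(x)=a(x)\sin(L|x|^2)$. Differentiation and interpolation give $\|\phi_L\|_{H^s}\le CL^s$. Moreover,

$$v:=fe^{i\phi_L}-u_t=\sum_{j\ne0}a_j(x)e^{ijL|x|^2},\qquad a_j=fc_j(a).$$

The $a_j$ are smooth and supported in $\operatorname{supp}b$, and each of their derivatives decays rapidly in $j$. The Fourier transform of $e^{ijL|x|^2}$ has constant modulus $C|jL|^{-n/2}$. Thus

$$\|\hat v\|_\infty\le CL^{-n/2}\sum_{j\ne0}\|\hat a_j\|_1\le CL^{-n/2}.$$

It follows that $\|G[\phi_L]-I[u_t]\|_2\le2\|f\|_2\|\hat v\|_\infty\le CL^{-n/2}$. By Proposition 4.1(b), the integral in (6) equals $\int r_t|\hat v|^2=O(L^{-n})$. So $J[\phi_L]-J_*\le CL^{-n}$. Take $L=cM^{1/s}$ for large $M$, and $\phi=0$ otherwise.

Suppose now that the lower bound fails. By (5), there are phases $\phi_j$ and numbers $M_j\ge\max\{1,\|\phi_j\|_{H^s}\}$ with

$$\Delta_j^2M_j^{n/s}\to0,\qquad\Delta_j=\|G[\phi_j]-I[u_t]\|_2 .$$

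We may therefore choose $h_j,L_j>0$ such that

$$h_j^sM_j\to0,\qquad h_jL_j\to\infty,\qquad\Delta_j^2L_j^n\to0 .$$

Passing to a subsequence, $y_j=fe^{i\phi_j}\rightharpoonup u$ with $I[u]=I[u_t]$. We show that at scale $h_j$ the field $y_j$ must average to $u$, while its phase is too regular to do so.

First, $1_{B_{L_j}}\hat y_j\rightharpoonup\hat u$, and

$$\int_{B_{L_j}}|\hat y_j|^2\le\|u\|_2^2+C\Delta_jL_j^{n/2}.$$

Hence this convergence is strong in $L^2$. For $\psi\in L^2(B_1)$, the multipliers $\check\psi(h_j\xi)$ are bounded and converge pointwise to $\int\psi$. By the Riemann–Lebesgue lemma they tend to zero uniformly on $|\xi|\ge L_j$. Therefore

$$\int_{B_1}y_j(x+h_jz)\psi(z)\,dz\longrightarrow u(x)\int\psi\qquad\text{in }L^2(dx). \tag{7}$$

Next, let $\Pi$ be the orthogonal projection in $L^2(B_1)$ onto polynomials of degree at most $d=\lceil s\rceil$. Taylor's formula gives $\|(1-\Pi)e^{2\pi ih\xi\cdot z}\|_{L^2(B_1)}\le C|h\xi|^s$. By Plancherel's theorem in $x$,

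$$\int\|(1-\Pi)\phi_j(x+h_j\,\cdot)\|_{L^2(B_1)}^2\,dx\le Ch_j^{2s}M_j^2\to0. \tag{8}$$

Along a further subsequence, the integrand in (8) tends to zero for almost every $x$, and (7) holds almost everywhere for a countable dense set of $\psi$. By Proposition 4.1(d), we can choose such a point $x$ at which $f$ is continuous and $0<|u(x)|<f(x)$. We obtain real polynomials $P_j$ of degree at most $d$ such that $e^{iP_j}$ converges weakly in $L^2(B_1)$ to a constant of modulus strictly between $0$ and $1$.

Let $\lambda_j$ be the sum of the absolute values of the nonconstant coefficients of $P_j$. If $\lambda_j$ has a bounded subsequence, a subsequence of $e^{iP_j}$ converges uniformly, and the limit has modulus $1$. Otherwise the van der Corput estimate $|\int_{B_1}e^{iP_j}|\le C\lambda_j^{-1/d}$ [9, Proposition 2.1] makes the limit $0$. Both cases are contradictions. □

**COROLLARY 5.2.** *For the same $f$ and $g$, every $s>0$ and every $\beta>0$, the functional $J_\beta$ has a minimizer in $H^s$. As $\beta\to0$, all minimizers $\phi_\beta$ satisfy*

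$$J_\beta[\phi_\beta]-J_*\asymp J[\phi_\beta]-J_*\asymp\beta^{n/(n+2s)},\qquad\|\phi_\beta\|_{H^s}\asymp\beta^{-s/(n+2s)} .$$

*Proof.* Existence follows as in [2, Lemma 3.4], since restriction from $H^s(\mathbb R^n)$ to $L^2(\Omega)$ is compact and $J$ is continuous on $L^2(\Omega)$. Apply the lower bound of Theorem 5.1 to $\phi_\beta$, and the upper bound with $M=\beta^{-s/(n+2s)}$. This gives

$$c\max\{1,\|\phi_\beta\|_{H^s}\}^{-n/s}+\tfrac\beta2\|\phi_\beta\|_{H^s}^2\le J_\beta[\phi_\beta]-J_*\le C\beta^{n/(n+2s)} .$$

The two terms on the left bound $\|\phi_\beta\|_{H^s}$ from below and from above. Theorem 5.1 then bounds $J[\phi_\beta]-J_*$ from below. □

Whenever $J$ has a minimizer in $H^s$, the gap $\min J_\beta-J_*$ is $O(\beta)$. In contrast, with the parameters $n=1$, $s=3/4$ of [2, Section 5], our targets give a gap of order $\beta^{2/5}$. In terms of the Newton order $r=2-n/(2s)$ guaranteed in [2], the exponent is $(2-r)/(3-r)$. Increasing $s$ to bring that guarantee close to two drives the exponent to zero.

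## A. Appendix: construction of the normal

Here we prove Proposition 4.1. By a *kernel* we mean a real even function in $C_c^\infty(\mathbb R^n)$. All cutoffs are real and smooth. Functions on $\Omega$ are extended by zero, and integrals containing $1/f$ are taken over $\Omega$.

For real even continuous $k$, define

$$K_k(v,v')=\operatorname{Re}\iint k(x-y)v(x)\overline{v'(y)}\,dx\,dy,\qquad K_k(v)=K_k(v,v).$$

This quadratic form splits over real and imaginary parts, and over even and odd parts. For real $e\in L^2(\Omega)$ put

$$Q_k(e)=\int\frac{(k*f)\,e^2}{f}-K_k(e)=\frac12\iint k(x-y)f(x)f(y)\Big(\frac{e(x)}{f(x)}-\frac{e(y)}{f(y)}\Big)^2dx\,dy .$$

Adding a multiple of $f$ to $e$ does not change $Q_k(e)$.

Let $\Phi$ be the Bessel kernel with $\hat\Phi=c\langle\xi\rangle^{-2m}$, normalized by $\Phi(0)=1/2$. It is continuous, smooth away from $0$, and satisfies $0<\Phi\le1/2$. We use the norms

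$$\|v\|_\Phi=K_\Phi(v)^{1/2}\asymp\|v\|_{H^{-m}},\qquad\|v\|_*=\|v\|_{H^{-m-1}} .$$

Multiplication by a function in $C_c^\infty$ is bounded in both norms. Every kernel $k$ satisfies

$$|K_k(v,v')|\le C\|v\|_*\|v'\|_* . \tag{9}$$

We begin by prescribing $k*f$ near the origin, using a kernel that vanishes there.

**LEMMA A.1.** *There is $\rho>0$, with $B_{4\rho}\subset\Omega$ and $f$ smooth on $B_{4\rho}$, such that for every real even $W\in C^\infty(B_{4\rho})$ some kernel $k$ satisfies $k=0$ on $B_{2\rho}$ and $k*f=W$ on $U:=B_\rho$.*

*Proof.* Let $f$ be smooth on $B_{3a}\subset\Omega$. Choose an even $\chi\in C_c^\infty(B_a)$ equal to $1$ on $B_{a/2}$. For $V\in C_c^\infty$, the smooth function $k=(1-\chi)(E_1*V)$ satisfies

$$k*f=V-\Gamma V,\qquad\Gamma V=(\chi\,(E_1*V))*f .$$

For $|x|<2a$ we have $\Gamma V(x)=\int\Gamma(x,y)V(y)\,dy$, where

$$\Gamma(x,y)=\langle E_1,\ \chi(\cdot+y)f(x-y-\cdot)\rangle$$

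is smooth. Choose $\rho<a/4$ with $|B_{2\rho}|\sup_{B_a\times B_a}|\Gamma|\le1/2$.

Let $\zeta\in C_c^\infty(B_{2\rho})$ be even, with $0\le\zeta\le1$ and $\zeta=1$ on $U$. The equation $V=\zeta(W+\Gamma V)$ is solved by a uniformly convergent Neumann series. Its solution is real, even and smooth, and gives $k*f=W$ on $U$. Finally, multiply $k$ by an even cutoff equal to $1$ on $B_{2R}$. □

The next kernel controls the field outside $U$.

**LEMMA A.2.** *There are $\sigma\in(0,\rho)$ and a kernel $k_4\ge0$ vanishing on $B_{R+\sigma}$, such that $k_4*f\ge c$ on $\Omega\setminus U$ and, for all real $e\in L^2(\Omega)$,*

$$Q_{k_4}(e)\ge c\min_{\tau\in\mathbb R}\int_{\Omega\setminus U}(e-\tau f)^2 .$$

*In particular, $k_4=0$ on $B_{2\rho}$ and $k_4*f=0$ on $B_\sigma$.*

*Proof.* Define $\sigma$ by $R+4\sigma=(R^2+\rho^2)^{1/2}$. Take $k_4\ge0$ equal to $0$ on $B_{R+\sigma}$ and to $1$ for $R+2\sigma\le|x|\le2R$. Choose $x_0\in\bar\Omega$ with $|x_0|=R$. The sets $D_\pm=\Omega\cap(\pm x_0+B_\sigma)$ have positive measure.

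We have $k_4(y-y')=1$ on $D_+\times D_-$. Each $x\in\Omega\setminus U$ is at distance at least $R+4\sigma$ from one of $\pm x_0$, so $k_4(x-y)=1$ for all $y$ in one of $D_\pm$. This gives $k_4*f\ge c$ on $\Omega\setminus U$.

Let $z_\pm$ be the means of $z=e/f$ on $D_\pm$. Jensen's inequality gives

$$(z_+-z_-)^2+\int_{\Omega\setminus U}\min_\pm(z-z_\pm)^2\le CQ_{k_4}(e).$$

Now take $\tau=z_+$. □

Let $P$ be an open ball of radius $\sigma/8$ whose center has length $\sigma/2$. Let $S$ be the concentric closed ball of half that radius, and put $\Omega_0=\Omega\setminus(P\cup-P)$. Choose a kernel $k_1$ equal to $1$ on $B_{\sigma/4}$ and to $-1$ for $3\sigma/4\le|x|\le5\sigma/4$. For real $y$ vanishing outside $P\cup-P$,

$$K_{k_1}(y)=\Big(\int_Py-\int_{-P}y\Big)^2 . \tag{10}$$

**LEMMA A.3.** *There is a kernel $\ell$, equal to $k_1$ on $B_{2\rho}$, such that $k=\ell-\Phi$ and the even function $w=k*f$ have the following properties:*

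*(i) $w\ge0$ on $\Omega$, $w=0$ on $S$, and $w\ge c$ on $\Omega_0$;*

*(ii) there is $\theta\in(0,1)$ such that every real even $e\in L^2(\Omega)$ with $\int e=0$ satisfies*

$$K_k(e)\le\theta\int\frac{we^2}f-c\|e\|_\Phi^2 .$$

*Proof.* Choose a smooth even $W\ge0$ whose zero set is $S\cup-S$. The function $\Phi*f$ is smooth on $B_{4\rho}$, because $f$ is smooth there and $\Phi$ is smooth away from $0$. Lemma A.1 gives kernels $k_2,k_3$ vanishing on $B_{2\rho}$ such that

$$k_2*f=-(k_1-\Phi)*f,\qquad k_3*f=W\qquad\text{on }U .$$

Set $\ell=k_1+k_2+Ak_3+Tk_4$, where first $A$ and then $T$ will be chosen large. On $U$ we have $w=AW+Tk_4*f$. On $\Omega\setminus U$ we have $w\ge1$ for large $T$. This proves (i).

For (ii), let $\tau$ attain the minimum in Lemma A.2. Write $e-\tau f=e_1+e_2$, where $e_1$ and $e_2$ are the restrictions to $U$ and $\Omega\setminus U$. Both are even. Since $k_2$ and $k_3$ vanish on $U-U$, expanding $Q_{k-Tk_4}(e_1+e_2)$ and applying Lemma A.2 to $TQ_{k_4}$ gives

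$$Q_k(e)\ge A\int\frac{We_1^2}f+\|e_1\|_\Phi^2-K_{k_1}(e_1)-C_A\|e_1\|_\Phi\|e_2\|_2+(cT-C_A)\|e_2\|_2^2, \tag{11}$$

with $C_A$ independent of $T$.

Let $\chi\in C_c^\infty(P\cup-P)$ be even and equal to $1$ near $S\cup-S$. By (10), $K_{k_1}(\chi e_1)=0$. Hence, for large $A$,

$$\begin{aligned}K_{k_1}(e_1)&=K_{k_1}\big((1-\chi)e_1,(1+\chi)e_1\big)\\&\le C\|(1-\chi)e_1\|_2\|e_1\|_\Phi\le\tfrac12\|e_1\|_\Phi^2+A\int\frac{We_1^2}f .\end{aligned}$$

Taking $T$ large in (11) now gives $Q_k(e)\ge c\|e-\tau f\|_\Phi^2$. Since $\int e=0$,

$$|\tau|\int f=\Big|\int(e-\tau f)\Big|\le C\|e-\tau f\|_\Phi .$$

Therefore $K_k(e)\le\int we^2/f-c\|e\|_\Phi^2$. Combine this with $K_k(e)\le C\|e\|_\Phi^2$, using weights $\theta$ and $1-\theta$ with $\theta$ close to $1$. □

*Proof of Proposition 4.1.* Choose a real $b\in C_c^\infty$ supported in $S$ such that $v_0=b^2f$ has integral $1$. Thus $u_t=f-tv_0$.

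The closures of $P$ and $-P$ are disjoint, so $(k*v_0)|_P$ extends to a smooth even function. By Lemma A.1 there is a kernel $k_5$, vanishing on $B_{2\rho}$, with $k_5*f=k*v_0$ on $P$. Put

$$k^t=k+tk_5,\qquad w_t=k^t*u_t,\qquad r_t=\widehat{\chi_0k^t},$$

where $\chi_0\in C_c^\infty(B_{3R})$ is even and equals $1$ on $B_{2R}$. Since $k^t(0)=1-\frac12$, property (a) holds. Also $\int r_tI[u]=K_{k^t}(u)$ for $u\in\mathcal U$.

We have $k_5*v_0=0$ on $U$, and hence $w_t=w$ on $P$. This proves (b). For $x\in P$,

$$w_t(-x)=w(x)+t\int\big(k(x-y)-k(x+y)\big)v_0(y)\,dy\ge w(x)+\tfrac32t,$$

because $k(x-y)\ge1/2$ and $k(x+y)\le-1$ for $y\in P$. On $\Omega_0$ we have $w_t\ge w-Ct$. Thus, for small $t$,

$$w_t-\theta w\ge0\ \text{ on }P,\qquad w_t-\theta w\ge\tfrac32t\ \text{ on }-P,\qquad w_t-\theta w\ge c\ \text{ on }\Omega_0 . \tag{12}$$

It remains to prove (c) and (d). Let $u\in\mathcal U$ and $\Delta=\|I[u]-I[u_t]\|_2$. All constants below are independent of $u$ and $t$. By (a), the left side of (c) is at most $C\Delta$. We may therefore assume that $\Delta$, like $t$, is smaller than a fixed constant of our choice.

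*Step 1: normalization.* Put

$$\mu=f-\operatorname{Re}u\ge0,\qquad\mu_\pm=\int_{\pm P}\mu,\qquad\mu_0=\int_{\Omega_0}\mu .$$

Multiply $u$ by a unimodular constant so that $\int u\ge0$. Then replace $u(x)$ by $\overline{u(-x)}$, if necessary, so that $\mu_-\le\mu_+$. These operations preserve $\mathcal U$ and $I[u]$.

The inverse transform of $I[u]-I[u_t]$ vanishes outside $B_{2R}$, so $|I[u](0)-I[u_t](0)|\le C\Delta$. Since $\int u_t\ge c$, this gives $|\int u-\int u_t|\le C\Delta$. Hence

$$\int\mu\le t+C\Delta,\qquad\mu_-\le\tfrac12t+C\Delta . \tag{13}$$

Write $v=u-u_t=p+ie$ with $p,e$ real. Then $p=tv_0-\mu$ and $\int e=0$. The constraint $|u|\le f$ gives $|u-f|^2\le2f\mu$, and so

$$e^2\le2f\mu,\qquad\|v\|_\Phi^2\le C\|v\|_2^2\le C(t+\Delta). \tag{14}$$

Since $w_tv_0=0$,

$$K_{k^t}(u)-K_{k^t}(u_t)\le-2\int w_t\mu+K_k(v)+Ct\|v\|_\Phi^2 . \tag{15}$$

Using subscripts for even and odd parts, split

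$$v=v_H+ie_{\rm ev}+p_{\rm od},\qquad v_H=p_{\rm ev}+ie_{\rm od}.$$

The three parts are orthogonal for both $K_k$ and $K_\Phi$. We estimate them in turn.

*Step 2: the part seen by the linearization.* For every $\gamma>0$, all $y\in H^{-m}$ supported in $\bar\Omega$ satisfy

$$\|y\|_*\le\gamma\|y\|_\Phi+C_\gamma\|\hat f\hat y\|_{L^2(B_1)} . \tag{16}$$

Otherwise Rellich's theorem would give a compactly supported $y$ with $\|y\|_*=1$ and $\hat f\hat y=0$ on $B_1$. This is impossible, because $\hat f(0)>0$ and $\hat y$ is entire.

We have $\hat v_H=\operatorname{Re}\hat v$, and therefore

$$I[u]-I[u_t]=2\hat f\hat v_H-2t\operatorname{Re}(\overline{\hat v_0}\,\hat v)+|\hat v|^2 .$$

Since $v$ vanishes outside $\Omega$, we have $|\hat v|\le C\|v\|_\Phi$ on $B_1$. Thus

$$\|\hat f\hat v_H\|_{L^2(B_1)}\le\Delta+C(t+\|v\|_\Phi)\|v\|_\Phi .$$

By (14) and (16), if $t$ and $\Delta$ are small in terms of $\gamma$, then

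$$\|v_H\|_*\le2\gamma\|v\|_\Phi+C_\gamma\Delta . \tag{17}$$

Also, by (9),

$$K_k(v_H)\le-\|v_H\|_\Phi^2+C\|v_H\|_*\|v\|_\Phi . \tag{18}$$

*Step 3: the even imaginary part.* The weight $w/f$ is even and nonnegative, so $\int we_{\rm ev}^2/f\le\int we^2/f$. Lemma A.3(ii) and (14) give

$$K_k(e_{\rm ev})\le2\theta\int w\mu-c\|e_{\rm ev}\|_\Phi^2 . \tag{19}$$

*Step 4: the odd real part.* Choose an odd $\zeta\in C_c^\infty$ equal to $1$ on $P$, and set $\nu=(1-\zeta)\mu=-(1-\zeta)p$. Taking odd parts gives $p_{\rm od}+\nu_{\rm od}=\zeta p_{\rm ev}$. By (9),

$$K_\ell(p_{\rm od})-K_\ell(\nu_{\rm od})=K_\ell(\zeta p_{\rm ev},\,2p_{\rm od}-\zeta p_{\rm ev})\le C\|v_H\|_*\|v\|_\Phi .$$

The function $\nu$ vanishes on $P$ and equals $2\mu$ on $-P$. Hence $\nu_{\rm od}$ has integral $-\mu_-$ on $P$ and $\mu_-$ on $-P$, with constant sign on each. Its $L^1$ norm on $\Omega_0$ is at most $C\mu_0$. Since $\ell$ is bounded and equals $k_1$ on $B_{2\rho}$, formula (10) gives

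$$K_\ell(\nu_{\rm od})\le4\mu_-^2+C\mu_0(\mu_0+\mu_-).$$

By (13),

$$4\mu_-^2\le2t\mu_-+C\Delta\mu_-\le2t\mu_-+\tfrac43\mu_-^2+C\Delta^2,$$

and so $4\mu_-^2\le3t\mu_-+C\Delta^2$. Altogether,

$$K_k(p_{\rm od})\le-\|p_{\rm od}\|_\Phi^2+3t\mu_-+C(t+\Delta)\mu_0+C\|v_H\|_*\|v\|_\Phi+C\Delta^2 . \tag{20}$$

*Step 5: conclusion.* Insert (18), (19) and (20) into (15). By (12),

$$-2\int(w_t-\theta w)\mu\le-3t\mu_--c\mu_0 .$$

This cancels the term $3t\mu_-$ in (20), and absorbs $C(t+\Delta)\mu_0$ when $t$ and $\Delta$ are small. We are left with

$$K_{k^t}(u)-K_{k^t}(u_t)\le-(c-Ct)\|v\|_\Phi^2+C\|v_H\|_*\|v\|_\Phi+C\Delta^2 .$$

Fix $\gamma$ small in (17), and then take $t$ and $\Delta$ small. Young's inequality yields

$$\int r_t\,(I[u]-I[u_t])\le-c\|v\|_\Phi^2+C\Delta^2 .$$

This proves (c). If $\Delta=0$, the left side vanishes and so $v=0$. Undoing the normalization of Step 1 proves (d). □
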